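# A RANDOMIZED $\tilde O(N^{4/3})$ METHOD FOR CONVEX QUADRATIC PROGRAMS ON PLANAR MESHES OF BOUNDED DEGREE, WITH APPLICATIONS TO OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** — Convex quadratic programs with a local objective and local linear constraints on a mesh with $N$ nodes of bounded degree are considered. A randomized interior-point method is constructed which attains accuracy $\varepsilon$ in the objective and in the constraints in $\tilde O(N^{4/3})$ operations on a planar mesh and in $\tilde O(N^{61/36})$ operations on a quasi-uniform tetrahedral mesh. The omitted factors are polylogarithmic in $N$, $1/\varepsilon$ and a bound for the data and the unknowns. Operations are counted in exact arithmetic, with fast matrix multiplication. The earlier exponents, for linear programs, are $3/2$ and $11/6$. The result applies to finite element approximations of elliptic optimal control problems with simultaneous state and control constraints.

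**2020 Mathematics Subject Classification:** 65K15, 65N55, 90C51, 90C20, 49M41.

**Keywords:** constrained saddle-point problem, state-constrained optimal control problem, interior-point method, Schur complement, nested dissection, complexity.

## Introduction

A discrete linear-quadratic control problem without inequality constraints is solved by one sparse factorization [2]. Laitinen, Lapin and Lapin [1] pointed out that efficient methods are much less developed when state and control constraints are present. They proved that a preconditioned Uzawa method converges. Their rate estimates require a regularized state constraint, and the resulting iteration bound is inversely proportional to the regularization parameter. More recent work includes Schwarz methods for state constraints alone [3], substructuring preconditioners for the Newton systems [4], and a study of the growth of active-set iteration counts under mesh refinement [5].

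Interior-point methods give worst-case bounds which depend only logarithmically on the accuracy. Nearly linear bounds are known for special classes, such as linear programs of small treewidth [6] and planar minimum-cost flows [7]. For linear programs with separators of size $N^\alpha$, $\alpha\geqslant1/2$, the best bound known to us is $\tilde O(N^{1/2+2\alpha})$, due to Dong, Goranci, Li, Sachdeva and Ye [8]. This is $N^{3/2}$ on planar meshes and $N^{11/6}$ on spatial ones. It corresponds to $\sqrt N$ iterations at the price of one back substitution each, and it is described in [8] as a natural barrier for interior-point methods.

In this paper the exponents are lowered to $4/3$ and $61/36$ for convex quadratic programs which are local on a planar mesh of bounded degree or on a quasi-uniform tetrahedral mesh (Theorems 1.1 and 2.1). In particular, this covers the discrete problem of [1] on such planar meshes, with both controls and all constraints at once (Theorem 2.2). Nothing is assumed about the active sets. As in [8], the algorithm is randomized and uses fast matrix multiplication, and we count operations in exact arithmetic. Unlike [8], it needs no strictly feasible point, but it satisfies the constraints only up to $\varepsilon$, and its cost contains a power of $\ln(1/\varepsilon)$.

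The mesh is cut into subdomains. Each inequality receives a barrier weight which measures its influence on the determinant of the *Schur complement* of its subdomain. With these weights the Schur complements change slowly along the path, even when individual slacks change quickly. As a result, on a planar mesh only $\tilde O(N^{1/3})$ global systems have to be solved, and all other steps are local.

Weights derived from the determinant of the whole Newton matrix go back to Vaidya [9] and Lee and Sidford [10]. A small change of the exponent in the scaling, as in (1.7) below, is used in [10, 11]. We also borrow the hyperbolic cosine potential [10, 12], dyadic updating schedules [13], low-rank updates of Schur complements [8], and low-rank tracking of slowly varying matrices [14]. The new ingredients are the Schur complement weights and the two-level iteration of Sections 1.2–1.4.

## 1. Solution of the finite-dimensional problem

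### 1.1. Formulation and regularization

Let $N\geqslant3$ *elements* be given. Each element $e$ has a set $V_e$ of at most $c_0$ coordinates of the unknown vector $y$, and these sets cover all coordinates. Consider the problem

$$
\text{find }\min\Big\{J(y)=\sum_e\Big[\tfrac12(H_ey,y)+(c_e,y)\Big]:\ \ b_i^-\leqslant(a_i,y)\leqslant b_i^+\ \ \forall i,\quad |y_j|\leqslant R\ \ \forall j\Big\}, \tag{1.1}
$$

where $R\geqslant1$ and equations $b_i^-=b_i^+$ are allowed. We suppose that

$$
\begin{gathered}
H_e=H_e^T\geqslant0\text{ and }c_e\text{ are supported in }V_e;\\
\text{each }a_i\text{ is assigned to one element }e\text{ and supported in }V_e,\text{ at most }c_0\text{ per element};\\
\text{all entries of the data are at most }R\text{ in modulus; the feasible set is nonempty.}
\end{gathered}\tag{1.2}
$$

For a set $X$ of elements, let $\partial X$ consist of the coordinates shared by an element in $X$ and an element outside $X$. We suppose that, for some $\alpha\in[1/2,1)$,

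$$
\begin{gathered}
\text{a tree of recursive bisections of the set of elements is given, in which the two halves}\\
\text{differ in size by at most one, and }|\partial X|\leqslant c_0|X|^\alpha\text{ for every node }X.
\end{gathered}\tag{1.3}
$$

A vector $y$ is an *$\varepsilon$-solution*, $0<\varepsilon<1$, if $J(y)$ exceeds the minimum by at most $\varepsilon$ and no constraint is violated by more than $\varepsilon$.

Arithmetic operations, comparisons, evaluations of $\sqrt{\cdot}$, $\exp$, $\ln$, and draws of a standard normal variable have unit cost. Matrices of order $m$ can be multiplied, and hence inverted, in $O(m^{5/2})$ operations [15]. By splitting into blocks, a matrix product with dimensions $m,m,k$, where $k\leqslant m$, costs $O(m^2\sqrt k)$.

After rescaling and replacing $\varepsilon$ by $\varepsilon/R^3$, we may take $R=1$. Below, $C$ denotes constants depending only on $c_0$ and $\alpha$. Put

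$$
\delta=c_1\varepsilon^2/N,\qquad L=\ln(2/\delta),\qquad \eta=1/L,
$$

where $c_1=c_1(c_0,\alpha)>0$ is sufficiently small. In particular, $L$ is as large as we need. The symbol $\tilde O$ hides factors $L^C$. We write $|\cdot|$ for the Euclidean norm and $\|u\|_S^2=(Su,u)$. Products, quotients and functions of vectors are taken componentwise.

Write all the constraints, including $|y_j|\leqslant1$, as $Ay\geqslant b$. From now on $a_i$ denotes the rows of $A$, which come in opposite pairs. Add $\delta$ to the diagonal of each $H_e$ on $V_e$, and let $H\geqslant\delta I$ be the sum of the modified matrices. Put $c=\sum c_e$ and $J_\delta(y)=\frac12(Hy,y)+(c,y)$. The iterates are triples of unknowns, multipliers and slacks such that

$$
s=Ay-b+\delta x,\qquad x>0,\quad s>0. \tag{1.4}
$$

**Lemma 1.1.** *If (1.4) holds, $(x,s)\leqslant\delta^2$ and $|Hy+c-A^Tx|\leqslant\delta$, then $y$ is an $\varepsilon$-solution.*

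*Proof.* Let $y^*$ solve (1.1). Since $Ay^*\geqslant b$, we have $(x,A(y^*-y))\geqslant\delta|x|^2-(x,s)$. Hence

$$
J_\delta(y^*)-J_\delta(y)\geqslant\delta|x|^2-\delta^2-\delta|y^*-y|+\tfrac\delta2|y^*-y|^2\geqslant\delta|x|^2-\delta .
$$

This gives $J(y)\leqslant J_\delta(y)\leqslant J(y^*)+CN\delta$.

By (1.4), every constraint is violated by at most $t=\delta|x|$. In particular $|y_j|\leqslant1+t$, so $J_\delta(y)\geqslant-CN(1+t)$, while $J_\delta(y^*)\leqslant CN$. The displayed inequality now yields $t^2\leqslant CN\delta(1+t)$. Thus $t\leqslant C\sqrt{N\delta}\leqslant\varepsilon$. □

### 1.2. Weights generated by a Schur complement

Fix a depth $j$ in the tree (1.3) with $r=2^{-j}N\geqslant2$. The $N/r$ nodes at this depth are called *subdomains*. Put

$$
\lambda=r^{1-\alpha}.
$$

In Sections 1.2 and 1.3 we work in one subdomain $Q$, and $H,c,A$ are assembled from its elements only. The indices $I$ and $\partial$ refer to its interior coordinates and to $\partial Q$.

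For a vector $\ell$ with one component per row of $A$, define

$$
K(\ell)=H+\sum_ie^{\ell_i}a_ia_i^T,\qquad S(\ell)=K_{\partial\partial}-K_{\partial I}K_{II}^{-1}K_{I\partial},
$$

$$
\sigma_i(\ell)=\frac{\partial}{\partial\ell_i}\ln\det S(\ell),\qquad w_i(\ell)=1+\lambda\sigma_i(\ell),\qquad\|z\|_w^2=\sum_iw_iz_i^2. \tag{1.5}
$$

For positive definite matrices, $S'\approx_\theta S$ means $e^{-\theta}S\leqslant S'\leqslant e^\theta S$. This relation passes to sums, principal submatrices and Schur complements. We also use

$$
\operatorname{dist}(S',S)=\|\ln(S^{-1/2}S'S^{-1/2})\|_F,
$$

which is the geodesic distance of the Riemannian metric $\|S^{-1/2}\dot SS^{-1/2}\|_F$ [16, Ch. 6]. Clearly, $\operatorname{dist}(S',S)\leqslant\theta$ implies $S'\approx_\theta S$.

**Lemma 1.2.** *We have $w_i\geqslant1$ and $\sum_iw_i\leqslant Cr$. If $w=w(\ell)$ and $h=\|\ell'-\ell\|_w\leqslant1/4$, then*

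$$
\|\ln w(\ell')-\ln w(\ell)\|_w\leqslant e^{2h}h,\qquad\operatorname{dist}(S(\ell'),S(\ell))\leqslant2h/\sqrt\lambda .
$$

*Proof.* Let $E$ map a vector on $\partial Q$ to its extension of least $K$-norm. With $K_{II}^{-1}$ extended by zeros,

$$
S=E^TKE,\qquad Z:=K^{-1}-K_{II}^{-1}=ES^{-1}E^T\geqslant0 .
$$

Put $\hat a_i=e^{\ell_i/2}a_i$ and define $P^1_{ij}=(K^{-1}\hat a_i,\hat a_j)$, $P^0_{ij}=(K_{II}^{-1}\hat a_i,\hat a_j)$ and $P=P^1-P^0$. Then $0\leqslant P^0\leqslant P^1\leqslant I$. Differentiating $\ln\det S=\ln\det K-\ln\det K_{II}$ gives

$$
\sigma_i=P_{ii}=e^{\ell_i}(Za_i,a_i),\qquad\frac{\partial\sigma}{\partial\ell}=\Sigma-P\circ(P^1+P^0), \tag{1.6}
$$

where $\Sigma=\operatorname{diag}\sigma$ and $\circ$ is the entrywise product. Thus $\sigma_i\geqslant0$ and $\sum\sigma_i\leqslant\operatorname{tr}(ZK)=|\partial Q|\leqslant Cr^\alpha$. This proves the first statement.

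By the Schur product theorem, $0\leqslant P\circ(P^1+P^0)\leqslant P\circ2I=2\Sigma$. Therefore $-\operatorname{diag}w\leqslant\partial w/\partial\ell\leqslant\operatorname{diag}w$. Along the segment $\ell(t)=\ell+t(\ell'-\ell)$ it follows that

$$
\Big\|\frac d{dt}\ln w\Big\|_\infty\leqslant\Big\|\frac d{dt}\ln w\Big\|_{w(t)}\leqslant\|\dot\ell\|_{w(t)} .
$$

As long as $\|\ln w(t)-\ln w\|_\infty\leqslant2h$, the right-hand side is at most $e^hh$, and $e^h<2$. By continuity this holds on all of $[0,1]$. Passing from the norm with weights $w(t)$ to the norm with weights $w$ costs another factor $e^h$, and integration gives the estimate for $\ln w$.

Finally, $\dot S=E^T\dot KE$ and $P\circ P\leqslant\Sigma$. Hence

$$
\|S^{-1/2}\dot SS^{-1/2}\|_F^2=((P\circ P)\dot\ell,\dot\ell)\leqslant\lambda^{-1}\|\dot\ell\|^2_{w(t)}\leqslant4h^2/\lambda .\qquad\square
$$

### 1.3. Iterations in a subdomain

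We tie the weights to the iterate by setting

$$
d_i=(s_i/x_i+\delta)^{-1},\qquad D=\operatorname{diag}d,\qquad\ell_i=(1-\eta)\ln(\delta+d_i). \tag{1.7}
$$

As a function of $\ln(x_i/s_i)$, the number $\ell_i$ has Lipschitz constant at most $1-\eta$. Since $\delta\leqslant\delta+d_i\leqslant2/\delta$, the ratio $e^{\ell_i}/(\delta+d_i)$ lies in $[e^{-1},e]$. Also $\delta A^TA\leqslant CH$, as is seen element by element. Consequently,

$$
C^{-1}K\leqslant H+A^TDA\leqslant CK. \tag{1.8}
$$

For a path parameter $\mu>0$ put

$$
v_i=\ln\frac{x_is_i}{\mu w_i},\qquad\Phi=\sum_i\cosh(\gamma v_i),\qquad\gamma=400L^2 .
$$

The subdomain is *centered* if (1.4) holds and $\Phi\leqslant\delta^{-4}$. In that case $\|v\|_\infty\leqslant\eta/100$. The norm

$$
\|z\|^2=\mu^{-1}\sum_ix_is_iz_i^2
$$

then differs from $\|z\|_w$ by a factor of at most $e^{\eta/200}$. In particular $\|z\|_\infty\leqslant2\|z\|$, and the vector of ones satisfies $\|\mathbf1\|^2\leqslant Cr$. We denote the dual norm by $\|\cdot\|_*$.

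The *reaction* of the subdomain is $G=(Hy+c-A^Tx)_\partial$. A *local step* with an interface increment $u$ and a number $\tau>0$ consists of the following operations.

1) Find $\bar v$ with $\|\bar v-v\|_\infty\leqslant L^{-4}$. Put $\psi=\sinh(\gamma\bar v)$ and choose $z$ with $\|z\|=1$ and $(\psi,z)=-\|\psi\|_*$.

2) For a scalar parameter $\beta$ and $p=\beta z$, solve

$$
\Delta y_\partial=u,\quad(H\Delta y-A^T\Delta x)_I=0,\quad\Delta s=A\Delta y+\delta\Delta x,\quad\frac{\Delta x}x+\frac{\Delta s}s=p. \tag{1.9}
$$

The vector $q=\Delta x/x-\Delta s/s$ has the form $q_0+\beta q_1$.

3) Determine $\beta$ from the equation

$$
\beta=(1-\eta/2)\|q_0+\beta q_1\|+2\tau\|\mathbf1\|. \tag{1.10}
$$

Add the increments to $y,x,s$ and replace $\mu$ by $e^{-\tau}\mu$.

In (1.9) we have $\Delta x=D(sp-A\Delta y)$. So step 2 amounts to two solves with the positive definite matrix $(H+A^TDA)_{II}$. Equation (1.10) reduces to a quadratic one. Primes will mark the new values.

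**Lemma 1.3.** *Let the subdomain be centered and $\rho:=\mu^{-1/2}\|u\|_S+\tau\sqrt r\leqslant L^{-6}$. Then the local step is well defined, the subdomain remains centered, and, with $\kappa=CL$,*

$$
\begin{gathered}
(\Delta G,u)\geqslant\kappa^{-1}\|u\|_S^2-\kappa\mu r\tau^2,\\
\|\Delta G\|_{S^{-1}}\leqslant\kappa\sqrt\mu\,\rho,\qquad\operatorname{dist}(S',S)\leqslant\kappa\rho/\sqrt\lambda .
\end{gathered}\tag{1.11}
$$

*Moreover, $|\ell'-\ell|\leqslant L^{-3}$ and $\|\Delta y\|_H\leqslant\sqrt\mu$.*

*Proof.* We have $\Delta x=x(p+q)/2$ and $\Delta s=s(p-q)/2$. Multiplying $H\Delta y-A^T\Delta x$ by $\Delta y$ and using (1.9), we obtain

$$
(\Delta G,u)=\|\Delta y\|_H^2+\delta|\Delta x|^2+\tfrac\mu4\big(\|q\|^2-\|p\|^2\big). \tag{1.12}
$$

For $u=0$ and $\beta=1$ this gives $\|q_1\|\leqslant1$. The right-hand side of (1.10) is therefore a contraction in $\beta$, and (1.10) has a unique solution. It satisfies $\beta=\|p\|>0$ and $\|q\|\leqslant2\beta$.

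*Estimates of the reaction.* Put

$$
\mathcal E=\|\Delta y\|_H^2+\delta|\Delta x|^2+\tfrac\mu2\big(\|p\|^2+\|q\|^2\big).
$$

By (1.10) and the convexity of the square, $\|p\|^2\leqslant(1-\eta/2)\|q\|^2+CLr\tau^2$. So (1.12) implies

$$
(\Delta G,u)\geqslant\tfrac\eta8\mathcal E-CL\mu r\tau^2. \tag{1.13}
$$

The Cauchy inequality gives

$$
\sum_id_i(\Delta s_i-\delta\Delta x_i)^2\leqslant\sum_i\frac{x_i}{s_i}\Delta s_i^2+\delta|\Delta x|^2=\tfrac\mu4\|p-q\|^2+\delta|\Delta x|^2 .
$$

Together with (1.8), this yields $\|u\|_S^2\leqslant\|\Delta y\|_K^2\leqslant C\mathcal E$. The first inequality in (1.11) now follows from (1.13).

Similarly, $\sum\Delta x_i^2/d_i=\frac\mu4\|p+q\|^2+\delta|\Delta x|^2$. For every vector $\tilde u$ on $\partial Q$ we therefore get

$$
(\Delta G,\tilde u)=(H\Delta y,E\tilde u)-(\Delta x,AE\tilde u)\leqslant\sqrt{\mathcal E}\,\|E\tilde u\|_{H+A^TDA}\leqslant C\sqrt{\mathcal E}\,\|\tilde u\|_S .
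$$

Taking $\tilde u=u$ and comparing with (1.13), we find $\sqrt{\mathcal E}\leqslant CL\sqrt\mu\,\rho$. This proves the second inequality in (1.11) and the bound for $\Delta y$. It also shows that

$$
\beta\leqslant CL\rho\leqslant L^{-4}.
$$

*Change of the weights.* The components of $p$ and $q$ are $O(\beta)$, so $x',s'>0$. With remainders measured in $\|\cdot\|$,

$$
\ln(x's')-\ln(xs)=p+O(\beta^2),\qquad\ln(x'/s')-\ln(x/s)=q+O(\beta^2).
$$

Hence $\|\ell'-\ell\|\leqslant(1-\eta)\|q\|+C\beta^2\leqslant C\beta$, which gives the bound for $|\ell'-\ell|$. Lemma 1.2 yields the third inequality in (1.11), and also

$$
\|\ln w'-\ln w\|\leqslant e^{\eta/100}(1-\eta)\|q\|+C\beta^2\leqslant(1-\eta/3)(1-\eta/2)\|q\|+C\beta^2 .
$$

Write $v'=v+p+\zeta$. By (1.10),

$$
\|\zeta\|\leqslant\tau\|\mathbf1\|+\|\ln w'-\ln w\|+C\beta^2\leqslant(1-\eta/4)\beta. \tag{1.14}
$$

*Centering.* Since $\|v'-v\|_\infty\leqslant4L^{-4}$, we have $\Phi'\leqslant2\Phi$. It remains to consider the case $\Phi\geqslant\delta^{-4}/2$.

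There are at most $C/\delta$ rows, and $1/2\leqslant x_is_i/\mu\leqslant C/\delta$. So some $|\psi_i|$ is at least $\delta^{-3}/C$, and

$$
\|\psi\|_*\geqslant\delta^{-5/2}/C\geqslant\|\mathbf1\|_* .
$$

By the mean value theorem, $\Phi'-\Phi=\gamma(\sinh(\gamma\tilde v),p+\zeta)$ for some $\tilde v$ with $\|\tilde v-\bar v\|_\infty\leqslant5L^{-4}$. Then $|\sinh(\gamma\tilde v_i)-\psi_i|\leqslant CL^{-2}(1+|\psi_i|)$. Using $(\psi,p)=-\beta\|\psi\|_*$ and (1.14), we obtain

$$
\Phi'-\Phi\leqslant\gamma\beta\Big[-\frac1{4L}\|\psi\|_*+\frac C{L^2}\big(\|\psi\|_*+\|\mathbf1\|_*\big)\Big]\leqslant0 .\qquad\square
$$

For larger increments we use a *move* with data $(u,\tau)$. It consists of $M$ local steps with data $(u/M,\tau/M)$, where $M$ is any integer with $L^7\rho\leqslant M\leqslant4L^7\rho+1$. Here $\rho$ is defined as in Lemma 1.3 at the beginning of the move, and it need only be known within a factor of 2.

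**Lemma 1.4.** *Let the subdomain be centered, $\tau\leqslant1/2$ and $\rho\leqslant\sqrt\lambda/L^2$. Then Lemma 1.3 applies to every step of the move. The estimates (1.11) hold for the whole move, with the initial $S$ and $\mu$ and a larger constant in $\kappa=CL$.*

*Proof.* During the move $\mu$ changes by a factor less than 2. While the Schur complement stays within a factor of 2 of its initial value, the size of a step is at most $2\rho/M\leqslant L^{-6}$. Such a step changes the Schur complement by a distance of at most $CL\rho/(M\sqrt\lambda)$. These distances sum to at most $CL\rho/\sqrt\lambda<\ln2$, so by induction the condition holds throughout.

The second and third estimates follow from the triangle inequality. For the first one, the $k$th step satisfies

$$
(\Delta G_k,u/M)\geqslant M^{-2}\big[(CL)^{-1}\|u\|_S^2-CL\mu r\tau^2\big].
$$

We multiply this by $M$ and sum over $k$. □

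### 1.4. Iterations on the interface

Fix $\kappa=CL\geqslant L$ from Lemma 1.4. The *interface* is the union of the sets $\partial Q$. Extending by zeros, put

$$
g=\sum_QG_Q,\qquad\mathbf S=\sum_QS_Q .
$$

Thus $g$ is the interface part of the global residual $Hy+c-A^Tx$. The interior part is not changed by local steps. Set

$$
\omega=\frac1{8\kappa^3},\qquad\tau=\kappa^{-8}\sqrt{\lambda/N}.
$$

An *interface iteration* consists of two operations.

1) Solve $Bu=-\omega g$ with a symmetric preconditioner $B\approx_{\kappa^{-5}}\mathbf S$.

2) In every subdomain make the move with data $(u|_{\partial Q},\tau)$. Its size is denoted by $\rho_Q$.

After step 2 the subdomains again agree on the interface and have the common parameter $e^{-\tau}\mu$.

**Lemma 1.5.** *Suppose that all subdomains are centered and*

$$
\|g\|^2_{\mathbf S^{-1}}\leqslant\kappa^{-6}\lambda\mu. \tag{1.15}
$$

*Then the same is true after an interface iteration, and*

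$$
\sum_Q\rho_Q^2\leqslant\kappa^{-12}\lambda. \tag{1.16}
$$

*Proof.* We have $\|u\|^2_{\mathbf S}\leqslant2\omega^2\|g\|^2_{\mathbf S^{-1}}$ and $\sum\rho_Q^2\leqslant2\|u\|_{\mathbf S}^2/\mu+2N\tau^2$. This gives (1.16). So Lemma 1.4 applies, the subdomains remain centered, and $\mathbf S'\approx_{\kappa^{-5}}\mathbf S$.

Put $\Gamma=\|g\|^2_{B^{-1}}$, so that $\|u\|_B^2=\omega^2\Gamma$. By the Cauchy inequality, $\|\Delta g\|^2_{\mathbf S^{-1}}\leqslant\sum\|\Delta G_Q\|^2_{S_Q^{-1}}$. Summing (1.11) over the subdomains, we get

$$
(\Delta g,u)\geqslant\frac{\omega^2\Gamma}{2\kappa}-\kappa\mu N\tau^2,\qquad\|\Delta g\|^2_{B^{-1}}\leqslant4\kappa^2(\omega^2\Gamma+\mu N\tau^2).
$$

Therefore

$$
\|g+\Delta g\|^2_{B^{-1}}=\Gamma-\frac2\omega(\Delta g,u)+\|\Delta g\|^2_{B^{-1}}\leqslant\Big(1-\frac1{16\kappa^4}\Big)\Gamma+20\kappa^{-12}\lambda\mu .
$$

The passages from $\mathbf S$ to $B$, from $B$ to $\mathbf S'$ and from $\mu$ to $\mu'$ cost a total factor of at most $\exp(4\kappa^{-5})$. For large $\kappa$,

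$$
\exp(4\kappa^{-5})\Big(1-\frac1{16\kappa^4}+\frac{20}{\kappa^6}\Big)\leqslant1,
$$

and (1.15) is preserved. □

### 1.5. Updating the factorizations

A new factorization at every iteration would be too expensive, so we use low-rank corrections. They are found by randomized subspace iteration (cf. [17]).

**Lemma 1.6.** *Let symmetric matrices $\hat S,\tilde S$ of order $m$ with spectra in $[\delta^2,\delta^{-3}]$ be given together with their inverses, where $m\leqslant C/\delta$. Suppose that at most $k$ eigenvalues of $\tilde S^{-1}\hat S$ lie outside $[e^{-a},e^a]$, where $1\leqslant k<m$. Let $L^{-C}\leqslant\theta\leqslant1$. Then $\tilde O(m^2\sqrt k)$ operations give, with probability at least $1-\delta^5$, a matrix $\hat S'\approx_{a+\theta}\tilde S$ and a factorization of $\hat S'-\hat S$ of rank at most $2k$.*

*Proof.* We use the inner product $\langle u,u'\rangle=(\tilde Su,u')$. The operators

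$$
Y=\tilde S^{-1}\hat S,\qquad\Psi=\frac{Y+Y^{-1}}{2\cosh a}
$$

are self-adjoint and positive, and $\Psi$ has at most $k$ eigenvalues greater than 1. Draw a standard Gaussian $m\times k$ matrix $\Xi$. Let $\Pi$ be the orthogonal projector onto the range of $\Psi^n\Xi$, and put

$$
Y'=(I-\Pi)Y(I-\Pi)+\Pi,\qquad\hat S'=\tilde SY' .
$$

Then $Y'-Y=\Pi(I-Y+Y\Pi)-Y\Pi$ has rank at most $2k$. The cost is $O(nm^2\sqrt k)$.

Let $\Pi u=0$ and $\langle u,u\rangle=1$. Write $\Psi^nu=z_1+z_2$, where $z_1$ is the component along the $k$ leading eigenvectors of $\Psi$. Then

$$
\langle z_2,z_2\rangle\leqslant1,\qquad\Xi^T\tilde Sz_1=-\Xi^T\tilde Sz_2 .
$$

The vector $\tilde Sz_1$ lies in a $k$-dimensional subspace independent of $\Xi$. On this subspace $\Xi^T$ acts as a standard Gaussian $k\times k$ matrix, whose smallest singular value is below $t$ with probability at most $k^{3/2}t$. So, with probability at least $1-\delta^5$, this singular value is at least $\delta^C$ and the norm of $\Xi$ is at most $\delta^{-C}$.

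In this event $\langle\Psi^nu,u\rangle\leqslant\delta^{-C}$ for all such $u$, with $C$ independent of $n$. For a suitable $n=O(L/\theta^2)$, Jensen's inequality gives $\langle\Psi u,u\rangle\leqslant\delta^{-C/n}\leqslant\cosh\theta$. Hence $\xi=\langle Yu,u\rangle$ satisfies

$$
\xi+\xi^{-1}\leqslant\langle(Y+Y^{-1})u,u\rangle\leqslant2\cosh a\cosh\theta\leqslant2\cosh(a+\theta).
$$

Thus the spectrum of $Y'$ lies in $[e^{-a-\theta},e^{a+\theta}]$. □

We consider two kinds of subtrees of (1.3). A *lower tree* runs from a subdomain to its elements, and its leaves carry positive definite matrices on the sets $V_e$. The *upper tree* runs from the root to the subdomains, and its leaves carry positive definite matrices on the sets $\partial Q$.

At an inner node $X$ we add the matrices of the children to obtain $F_X$. Eliminating the coordinates outside $\partial X$ gives the matrix $S_X$ of this node. A *factorization* stores all $F_X$, $S_X$, $S_X^{-1}$ and the inverses of the eliminated blocks.

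Let $m_X$ be the order of $F_X$, or of the leaf matrix, and let $W=\sum m_X^2$. A factorization solves a system with the assembled matrix, or with its interior block, in $O(W)$ operations. Since $m_X\leqslant C|X|^\alpha$ and $2\alpha\geqslant1$,

$$
W=\tilde O(r^{2\alpha})\ \text{ for a lower tree},\qquad W=\tilde O(N^{2\alpha})\ \text{ for the upper tree}. \tag{1.17}
$$

**Lemma 1.7.** *Let $L^{-C}\leqslant\theta\leqslant1$ and $\theta'=\theta/(25L)$. Let the leaf matrices $S_X^t$, $t=0,\dots,T\leqslant\delta^{-3}$, have spectra in $[\delta,C\delta^{-2}]$. Suppose that at time $t$ we are given matrices $\tilde S_X^t\approx_{\theta'}S_X^t$ with their inverses and, for $t\geqslant1$, numbers*

$$
l_X^t\geqslant\operatorname{dist}(S_X^t,S_X^{t-1}),\qquad\sum_X(l_X^t)^2\leqslant1 .
$$

*If the calls of Lemma 1.6 succeed, then factorizations for some leaf matrices $\hat S_X^t\approx_\theta S_X^t$ are produced successively in $\tilde O(TW+\sum m_X^{5/2})$ operations in total.*

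*Proof.* At $t=0$ we factorize with $\hat S_X^0=\tilde S_X^0$. Let $n_t$ be the number of ones in the binary expansion of $t$. We maintain

$$
\hat S_X^t\approx_{a_t}S_X^t,\qquad a_t=(4n_t+1)\theta'\leqslant\theta .
$$

Let $2^j$ be the largest power of two dividing $t$, and put $t'=t-2^j$, so that $n_t=n_{t'}+1$. We start from a copy of the factorization of time $t'$.

For a leaf $X$ put

$$
l_X=l_X^{t'+1}+\dots+l_X^t,\qquad k_X=\lfloor(l_X/\theta')^2\rfloor .
$$

Then $\sum k_X\leqslant4^j/\theta'^2$. By the definition of the distance, at most $k_X$ eigenvalues of $(S_X^t)^{-1}S_X^{t'}$ have logarithms exceeding $\theta'$ in modulus.

If $k_X=0$, we keep $\hat S_X^{t'}$. If $k_X\geqslant m_X$, we take $\tilde S_X^t$. Otherwise, by the minimax principle, Lemma 1.6 applies to $\hat S_X^{t'}$ and $\tilde S_X^t$ with $k=k_X$, $a=a_{t'}+2\theta'$ and tolerance $\theta'$. In each case the required equivalence holds. The total rank of the corrections is $k=\tilde O(4^j)$.

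Now we pass the corrections up the tree. Let $F'=F+UV^T$, and let the indices 1 and 2 denote the eliminated and the retained coordinates. The Schur complement changes by

$$
(U_2-F_{21}F_{11}^{-1}U_1)\,(I+V_1^TF_{11}^{-1}U_1)^{-1}\,(V_2-F_{21}F_{11}^{-1}V_1)^T ,
$$

and the inverses change according to the Woodbury formula. So the rank at any node is at most $k$. If it exceeds $m_X$, we recompute the node and pass on the whole difference. In both cases the node costs $O(m_X^2(1+\sqrt k))$ operations.

Time $t$ therefore costs $\tilde O(2^jW)$. The sum of $2^j$ over $1\leqslant t\leqslant T$ is $O(T\ln(2T))$. □

### 1.6. Estimate of the complexity

**Theorem 1.1.** *Let (1.2) and (1.3) be satisfied. There is a randomized algorithm which, with probability at least $1-1/N$, finds an $\varepsilon$-solution of (1.1) in*

$$
O\big(N^{\nu}\ln^C(NR/\varepsilon)\big)\ \text{ operations},\qquad\nu=1+\frac{(4\alpha-1)^2}{6\alpha}<\frac12+2\alpha .
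$$

*It makes $\tilde O(N^{\nu-2\alpha})$ interface iterations.*

*Proof.* *Evaluation of the weights.* Suppose that a factorization of a matrix spectrally equivalent to $K=K(\ell)$ is available in a subdomain. The matrix $K$ is a sum of element matrices $K_e$ of bounded order, so a Gaussian vector $\xi$ with covariance $K$ is generated in $O(r)$ operations. Since $ZKZ=Z$, formula (1.6) gives

$$
\sigma_i=e^{\ell_i}\,\mathbb E\,(a_i,Z\xi)^2 .
$$

By the chi-square tail bound, $CL^9$ fresh samples estimate all $\sigma_i$ with relative error at most $L^{-4}/4$, except with probability $\delta^5$.

Each sample requires one solve with $K$ and one with $K_{II}$. The preconditioned Richardson method performs them with relative error $\delta^C$, for any fixed $C$, in $O(L)$ iterations. This error is negligible because $w_i\geqslant1$. Thus $\ln w$ is found within $L^{-4}$ in $\tilde O(r^{2\alpha})$ operations.

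*Initial point.* One global factorization gives $y=-H^{-1}c$, with $|y|\leqslant C\delta^{-2}$. Let $\ell^0$ be the constant vector obtained from (1.7) for $s=\delta x$. Opposite rows have equal weights $w_i(\ell^0)$. We estimate these as above, using a common value $\bar w_i$ for each pair. Put

$$
\mu=\delta^{-8},\qquad x_i=(\mu\bar w_i/\delta)^{1/2},\qquad s=Ay-b+\delta x .
$$

Then $A^Tx=0$, so the global residual vanishes and (1.15) holds. Also $s_i=\delta x_i(1+O(\delta^{3/2}))$, whence $\|\ell-\ell^0\|_{w(\ell^0)}\leqslant C\delta$ in each subdomain. Lemma 1.2 gives $\|v\|_\infty\leqslant2L^{-4}$, so all subdomains are centered.

*Number of steps.* We make interface iterations until $\mu\leqslant\delta^8$. Their number is

$$
T=O(L/\tau)=\tilde O\big(\sqrt{N/\lambda}\big).
$$

By Lemma 1.5 and the bound $\mathbf S\leqslant C\delta^{-2}I$, at the end we have $(x,s)\leqslant CN\mu\leqslant\delta^2$ and $|g|\leqslant\delta^2$. So Lemma 1.1 applies.

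By (1.16) and the Cauchy inequality, an interface iteration contains $\tilde O(N/r+\sqrt{\lambda N/r})$ local steps. The total number of local steps is therefore

$$
\tilde O\big(TN/r+N/\sqrt r\big). \tag{1.18}
$$

*Linear algebra.* In each lower tree we apply Lemma 1.7 to the explicitly known matrices $K_e$. Time is counted in the local steps of that subdomain, and $\theta=\kappa^{-5}/(25L)$. The hypothesis holds by Lemma 1.3, because $\operatorname{dist}(K_e',K_e)\leqslant C\max_{i\in e}|\ell_i'-\ell_i|$. This supplies a preconditioner for $K$, and also an explicit matrix $\tilde S_Q\approx_\theta S_Q$ with its inverse.

The matrices $\tilde S_Q$ determine the sizes $\rho_Q$ within a factor of 2. They also serve as input to Lemma 1.7 for the upper tree. There time is counted in interface iterations, and the tolerance is $\kappa^{-5}$. The numbers $l_Q^t$ are provided by (1.11) and (1.16). This supplies the preconditioner $B$ in factored form.

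By (1.8), the systems in (1.9) can be solved with $O(L)$ preconditioned Richardson iterations. Started from zero with a small constant step, these iterations apply the exact inverse of

$$
(H+A^TDA)_{II}+\mathcal R,\qquad\mathcal R=\mathcal R^T,\quad0\leqslant\mathcal R\leqslant\delta^{12}I .
$$

So the computed step is the exact step (1.9) with $\mathcal R$ added to $H_{II}$. This addition preserves (1.8) and does not enter $\Delta G$, so the proof of Lemma 1.3 is unchanged. The interior residual changes by $|\mathcal R\Delta y_I|\leqslant\delta^7$ per step. There are fewer than $\delta^{-3}$ steps, so Lemma 1.1 still applies at the end.

There are also fewer than $\delta^{-3}$ randomized calls, each using fresh samples. The probability that any of them fails is at most $\delta^2\leqslant1/N$. The algorithm is stopped if it exceeds the operation bound below.

*Total cost.* The initial factorizations cost $\tilde O(N^{5\alpha/2})$. By (1.17), (1.18) and the inequality $(N/r)r^{2\alpha}\leqslant N^{2\alpha}$, the remaining work is

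$$
\tilde O\big(N^{1/2+2\alpha}\,r^{-(1-\alpha)/2}+N\,r^{2\alpha-1/2}\big).
$$

Choose $r$ within a factor of 2 of $N^{(4\alpha-1)/(3\alpha)}$. Both terms are then $\tilde O(N^\nu)$, and $T=\tilde O(N^{\nu-2\alpha})$. It remains to note that

$$
\nu-\frac{5\alpha}2=\frac{(1-\alpha)^2}{6\alpha}>0,\qquad\frac12+2\alpha-\nu=\frac{(1-\alpha)(4\alpha-1)}{6\alpha}>0 .\qquad\square
$$

## 2. Solution of the state- and control-constrained optimal control problem

### 2.1. Problems on a mesh

We call problem (1.1) *local* on a graph of bounded degree if the elements are the nodes of the graph, each node carries boundedly many unknowns, and $V_e$ consists of unknowns at $e$ and its neighbors.

**Theorem 2.1.** *Let (1.1) satisfy (1.2) and be local on a graph with $N$ nodes. With probability at least $1-1/N$, an $\varepsilon$-solution can be found*

*(a) in $\tilde O(N^{4/3})$ operations if the graph is planar and of bounded degree;*

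*(b) in $\tilde O(N^{61/36})$ operations if it is the graph of a quasi-uniform tetrahedral mesh.*

*The constants depend only on $c_0$, the degree bound and, in case (b), the quasi-uniformity constant.*

*Proof.* We verify (1.3) with $\alpha=1/2$ and $\alpha=2/3$, respectively. First we show that every subgraph with $m$ nodes can be split, in $\tilde O(m)$ operations, into two nonadjacent parts of at most $11m/12$ nodes and a separator of $O(m^\alpha)$ nodes.

In case (a) this follows from the planar separator theorem [18]. In case (b), the edges have length at most $h$, and a cube of side $h$ contains boundedly many nodes. The box between the $1/12$ and $11/12$ quantiles of the three coordinates contains at least $m/2$ nodes. For large $m$ one of its sides is therefore longer than $hm^{1/3}/C$. Some slab of width $h$ across this side contains $O(m^{2/3})$ nodes and is the required separator.

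Now we use the balancing argument of Bhatt and Leighton [19]. Order a set $X$ of nodes recursively as first part, separator, second part. Every initial segment is then joined to the rest of $X$ by $O(|X|^\alpha)$ edges, and so is every cyclic interval.

Let $b(X)$ be the number of edges leaving $X$. When a cyclic interval of length $\lfloor|X|/2\rfloor$ is shifted by one place, its share of these edges changes by $O(1)$. Its average share is $b(X)/2+O(1)$. Hence there is an interval such that both it and its complement, denoted by $X'$, satisfy

$$
b(X')\leqslant b(X)/2+C|X|^\alpha .
$$

We bisect recursively in this way, at a total cost of $\tilde O(N)$. Since $\alpha<1$, the recurrence gives $b(X)\leqslant C|X|^\alpha$ at every node. Finally $|\partial X|\leqslant Cb(X)$, and Theorem 1.1 applies. □

### 2.2. Formulation of the control problem and its complexity

The problem considered in [1] is governed by a coercive, possibly nonsymmetric, second-order elliptic equation in a polygon with mixed boundary conditions. A distributed control $f$ acts in a subdomain, and a control $q$ acts on the Neumann boundary. Linear finite elements with nodal quadrature lead to the problem

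$$
\begin{gathered}
\text{find }\min\Big\{J_h=\tfrac12\|y-y_d\|^2_{M_y}+\tfrac{r_1}2\|f\|^2_{M_f}+\tfrac{r_2}2\|q\|^2_{M_q}\Big\},\\
L_yy=S_ff+S_qq,\qquad y_i\geqslant0,\qquad|f_i|\leqslant f_d,\qquad|q_i|\leqslant q_d .
\end{gathered}\tag{2.1}
$$

Here we use the notation of [1]. The stiffness matrix $L_y$ is regular, the mass matrices $M_y,M_f,M_q$ are positive and diagonal, and $S_f,S_q$ couple only values at the same node. We allow $r_1,r_2\geqslant0$.

Let $N$ be the number of nodes outside the Dirichlet boundary. Let $R\geqslant2$ bound the moduli of the entries of all these matrices and of $y_d$, the numbers $r_1,r_2,f_d,q_d$, and the norm of $L_y^{-1}$.

**Theorem 2.2.** *Let the triangulation have bounded node degree. In $O(N^{4/3}\ln^C(NR/\varepsilon))$ operations one can find, with probability at least $1-1/N$, controls $f,q$ which satisfy their bounds exactly and whose state $y=L_y^{-1}(S_ff+S_qq)$ satisfies*

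$$
y_i\geqslant-\varepsilon\ \ \forall i,\qquad J_h(y,f,q)\leqslant\min J_h+\varepsilon .
$$

*Suppose in addition that $r_1,r_2\geqslant1/R$ and that some controls within the bounds have a state with all components at least $1/R$. Then the same operation bound also ensures*

$$
\|f-f^*\|_{M_f}+\|q-q^*\|_{M_q}\leqslant\varepsilon,
$$

*where $f^*,q^*$ are the optimal controls of (2.1).*

*Proof.* Assign to each node its terms of $J_h$, its row of the state equation and its bounds. The zero triple is feasible, and all feasible triples are bounded by $(NR)^C$. So, up to an additive constant in the objective, (2.1) is a local problem (1.1) on a planar graph, with $(NR)^C$ in place of $R$.

Apply Theorem 2.1 with accuracy $\varepsilon'$ and project the controls onto their bounds. The residual of the state equation is then at most $(NR)^C\varepsilon'$. By the bound for $L_y^{-1}$, the exact state differs from the computed one by at most $(NR)^C\varepsilon'$. The first statement follows with $\varepsilon'=\varepsilon(NR)^{-C}$.

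For the second statement, apply the first one with accuracy $\varepsilon''<1/R$. Take the convex combination of the result and the triple with a positive state, giving the latter the weight $R\varepsilon''$. This combination is feasible. It differs from the result by at most $(NR)^C\varepsilon''$, and its cost exceeds the minimum by at most $(NR)^C\varepsilon''$. Every feasible triple satisfies

$$
J_h-\min J_h\geqslant\tfrac{r_1}2\|f-f^*\|_{M_f}^2+\tfrac{r_2}2\|q-q^*\|_{M_q}^2 .
$$

So it suffices to take $\varepsilon''=\varepsilon^2(NR)^{-C}$. □

**Remark 2.1.** A dense system of $n$ linear equations or inequalities in $n$ unknowns can be written as a local problem on an $n\times n$ grid. The node $(i,j)$ carries a copy of the $j$th unknown and a partial sum of the $i$th row. Any exponent below $3/2$ in Theorem 2.1(a) therefore gives a subcubic approximate solver for dense systems. This explains why fast matrix multiplication appears in the algorithm.

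## Conclusions

Local convex quadratic programs on planar meshes of bounded degree can be solved to accuracy $\varepsilon$ in $\tilde O(N^{4/3})$ operations by a randomized method in exact arithmetic. For the optimal control problem (2.1), the method has the following properties:

- The accuracy, the regularization of the state constraint and the conditioning of the stiffness matrix enter the cost only through logarithms.
- State and control constraints may be active on arbitrary, overlapping sets. A Slater condition is needed only to convert accuracy in the cost into accuracy in the controls.
- The subdomains exchange data $\tilde O(N^{1/3})$ times. This count does not depend on fast matrix multiplication.

The result is an asymptotic one. The powers of the logarithm are large, and rounding errors have not been analyzed. Whether the cost can be reduced to that of a single sparse factorization, a problem stated in [8], is not settled here.
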